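# Bidirectional Typing without Subject Reduction: Co-inductive Types with and without Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent pattern-matching on co-inductive types, as implemented in Coq, breaks subject reduction, on which the usual correctness proofs for type-checkers rest. We determine what becomes of type-checking in its presence. Our calculus has cumulative sorts, an impredicative Prop, indexed inductive and co-inductive families, and guarded (co)fixpoints, but neither η nor universe polymorphism. If the global environment is part of the input, then undirected typing is undecidable, under any guard condition that accepts structural recursion on ℕ and non-recursive cofixpoints. If the environment declares an identity type, however, the usual bidirectional system is correct and complete, although subject reduction still fails. This second result needs no normalisation hypothesis. It yields principal types, and decidability of typing when well-typed terms normalise and the guard condition is decidable.

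## 1 Introduction

A kernel for dependent types constantly reduces types that it does not check again. To type an application $t\,v$, it infers a type for $t$, reduces it to $\Pi x:A.B$, and carries on with $A$ and $B$. Lennon-Bertrand [9] isolates this step as *constrained inference*, and proves the resulting bidirectional system equivalent to the undirected Calculus of Inductive Constructions (CIC). Completeness comes from confluence. Correctness comes from subject reduction, which ensures that $\Pi x:A.B$ is well-formed. This equivalence underlies the verified checker of MetaCoq [14].

But Coq does not have subject reduction. Let $k$ be a cofixpoint whose body is a constructor application $c(a)$. Coq unfolds $k$ only under a match, so $k$ and $c(a)$ are not convertible. Yet a match on $k$ with predicate $P$ has type $P[k]$, and reduces to a branch of type $P[c(a)]$. This has been known since Giménez introduced these types [7]. Adding the missing equation makes conversion undecidable [10, 2], and MetaCoq's proof of subject reduction leaves such matches out [13, §3.2.2]. For this part of the language a basic question thus remains: does the kernel implement the typing rules, and could any algorithm do so?

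The answer depends on whether equality has been declared.

- **Without an identity type, typing is undecidable** (Theorem 11). From a Turing machine we build an environment and a term that the bidirectional system always accepts, but that has an undirected type exactly when the machine halts. The only (co)fixpoints in the construction are structural recursions on ℕ and one non-recursive cofixpoint.
- **With an identity type, the bidirectional system is correct and complete** (Proposition 2 and Theorem 9). The kernel may compute ill-formed types, but each is convertible to a well-formed one with the same head. We assume neither normalisation nor positivity. The guard condition need only be stable under substitution.

The second case is that of Coq's standard prelude, and the first shows that its hypothesis cannot be dropped. Both results use Coq's unfolding rules and its restriction on eliminations out of Prop. Our calculus omits η, local definitions, mutual blocks, primitive projections, and polymorphic or cumulative inductive types. The proofs are on paper.

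**Outline.** Section 2 presents the two type systems and what survives of their theory. Section 3 proves correctness, by combining transports that vanish under conversion with a logical relation indexed by finite observations, in the style of [4, 3]. Section 4 proves undecidability, and Section 5 discusses related work.

## 2 CIC with co-inductive types

### 2.1 Undirected typing

**Terms.** The sorts are $\mathrm{Prop}<\square_0<\square_1<\cdots$. We put $\mathrm{Prop}^+=\square_1$ and $\square_l^+=\square_{l+1}$. The sort $s\cdot s'$ is Prop if $s'=\mathrm{Prop}$, and $\max(s,s')$ otherwise. Terms are given by

$$t::=x\mid s\mid \Pi x{:}A.B\mid \lambda x{:}A.t\mid t\,t\mid I(p;i)\mid c(p;a)\mid \mathsf{match}_I(t;p;y\,z.P;(x.b_c)_c)\mid m$$
$$m::=\mathsf{fix}\,f(\Theta):T:=t\ \mid\ \mathsf{cofix}\,f(\Theta):T:=t.$$

The letters $p,i,a,\theta,\delta,\sigma$ denote tuples of terms, and the binders $x,y$ of a match are tuples of variables. Capital Greek letters denote telescopes, $\Theta_j$ is the $j$-th type of $\Theta$, and brackets denote substitution. In a fixpoint, the last type of $\Theta$ must be of the form $I(p;i)$ with $I$ inductive. In a cofixpoint, $T$ must be of this form with $I$ co-inductive. The *unfolding* of $m$ is $m^\circ=(\lambda\Theta.t)[m/f]$.

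**Environments.** An environment $\Sigma$ is a list of inductive or co-inductive families. A family $I$ has parameters $\Phi$, indices $\Psi$ and a sort $s_I$. Each of its constructors $c$ has arguments $\Xi_c$ and a tuple of indices $u_c$. We abbreviate

$$\Omega[p]=(y:\Psi[p],\ z:I(p;y)),\qquad \hat c[p,a]=(u_c[p,a],\ c(p;a)).$$

A family has *large elimination* if $s_I\neq\mathrm{Prop}$, or if it has at most one constructor, all of whose arguments are proofs. Otherwise it is *restricted*.

**Computation.** Reduction $\to$ is generated, in any position, by

$$\begin{aligned}
(\lambda x{:}A.t)\,v&\to t[v]\\
\mathsf{match}(c(p';a);p;P;b)&\to b_c[a]\\
m\,a&\to m^\circ a &&\text{if $m$ is a fixpoint and $a$ ends with a constructor application}\\
\mathsf{match}(m\,a;p;P;b)&\to \mathsf{match}(m^\circ a;p;P;b) &&\text{if $m$ is a cofixpoint.}
\end{aligned}$$

In the last two rules $a$ has the length of $\Theta$. Conversion $\equiv$ is the equivalence generated by $\to$. Cumulativity $A\preceq B$ holds if $A\equiv B$, or if $A\equiv\Pi\Theta.s$ and $B\equiv\Pi\Theta.s'$ with $s\le s'$.

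**Typing.** We write $\Gamma\vdash\theta:\Theta$ when $\vdash\Gamma$ and $\Gamma\vdash\theta_j:\Theta_j[\theta]$ for all $j$. The rules are as follows.

$$\frac{}{\vdash\cdot}\qquad\frac{\Gamma\vdash A:s}{\vdash\Gamma,x:A}\qquad\frac{\vdash\Gamma}{\Gamma\vdash s:s^+}\qquad\frac{\vdash\Gamma\quad(x:A)\in\Gamma}{\Gamma\vdash x:A}\qquad\frac{\Gamma\vdash A:s\quad\Gamma,x:A\vdash B:s'}{\Gamma\vdash\Pi x{:}A.B:s\cdot s'}$$

$$\frac{\Gamma\vdash A:s\quad\Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda x{:}A.t:\Pi x{:}A.B}\qquad\frac{\Gamma\vdash t:\Pi x{:}A.B\quad\Gamma\vdash v:A}{\Gamma\vdash t\,v:B[v]}\ \text{App}\qquad\frac{\Gamma\vdash t:A\quad\Gamma\vdash B:s\quad A\preceq B}{\Gamma\vdash t:B}\ \text{Cumul}$$

$$\frac{\Gamma\vdash p,i:\Phi,\Psi}{\Gamma\vdash I(p;i):s_I}\ \text{Ind}\qquad\frac{\Gamma\vdash p,a:\Phi,\Xi_c}{\Gamma\vdash c(p;a):I(p;u_c[p,a])}\ \text{Cons}\qquad\frac{\Gamma\vdash\Pi\Theta.T:s\quad\Gamma,f:\Pi\Theta.T,\Theta\vdash t:T\quad m\text{ guarded}}{\Gamma\vdash m:\Pi\Theta.T}\ \text{Fix}$$

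$$\frac{\Gamma\vdash p,i:\Phi,\Psi\quad\Gamma\vdash t:I(p;i)\quad\Gamma,\Omega[p]\vdash P:s\quad\big(\Gamma,x:\Xi_c[p]\vdash b_c:P[\hat c[p,x]]\big)_c}{\Gamma\vdash\mathsf{match}_I(t;p;P;b):P[i,t]}\ \text{Match}$$

In Match, $s$ must be Prop if $I$ is restricted. The first premise follows from the second, and is included for convenience. "Guarded" is any predicate on (co)fixpoints that is stable under substitution. A type is *well-formed* if it has a sort.

All environments are assumed well-formed. This means that $\vdash\Phi,\Psi$ holds in the environment preceding $I$, and that $\Phi,\Xi_c\vdash u_c:\Psi$ holds once rule Ind for $I$ is added.

**Proposition 1 (Standard properties).** *Reduction is confluent. Hence type formers are injective and disjoint for $\equiv$, and $\preceq$ is transitive. Typing enjoys weakening, substitution, validity (the type of a term is well-formed), and inversion (if $\Gamma\vdash t:T$, the structural rule for $t$ applies and yields some $T_0\preceq T$).*

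Confluence holds because the rules form an orthogonal combinatory reduction system [8]. The rest is by the usual inductions on derivations, none of which uses subject reduction.

### 2.2 Bidirectional typing

We follow [9], with inference $\triangleright$, checking $\triangleleft$, and constrained inference $\triangleright_h$. The *head* $h$ is $\square$ (any sort), $\Pi$, or a family $I$.

$$\frac{\Gamma\vdash t\triangleright T'\quad T'\preceq T}{\Gamma\vdash t\triangleleft T}\qquad\frac{\Gamma\vdash t\triangleright T\quad T\to^*T'\quad T'\text{ has head }h}{\Gamma\vdash t\triangleright_hT'}\qquad\frac{\Gamma\vdash t\triangleright_\Pi\Pi x{:}A.B\quad\Gamma\vdash v\triangleleft A}{\Gamma\vdash t\,v\triangleright B[v]}$$

$$\frac{\Gamma\vdash t\triangleright_II(p';i)\quad\Gamma\vdash p\triangleleft\Phi\quad p'\equiv p\quad\Gamma,\Omega[p]\vdash P\triangleright_\square s\quad\big(\Gamma,x:\Xi_c[p]\vdash b_c\triangleleft P[\hat c[p,x]]\big)_c}{\Gamma\vdash\mathsf{match}_I(t;p;P;b)\triangleright P[i,t]}$$

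The restriction on $s$ is unchanged. Each remaining structural rule becomes an inference rule as follows. Premises $\vdash\Gamma$ are dropped, and premises asking for an arbitrary sort use $\triangleright_\square$. The body of an abstraction uses $\triangleright$. Tuples and bodies of (co)fixpoints use $\triangleleft$.

**Proposition 2 (Completeness and uniqueness, after [9]).** *If $\Gamma\vdash t:T$, then $\Gamma\vdash t\triangleright T'$ for some $T'\preceq T$. Any two types inferred for $t$ in $\Gamma$ are convertible.*

*Proof.* Both parts are by induction on derivations. By confluence, a type below a sort reduces to a smaller or equal sort. A type below $\Pi x{:}A.B$ reduces to $\Pi x{:}A'.B'$ with $A'\equiv A$ and $B'\preceq B$. A type below $I(p;i)$ reduces to $I(p';i')$ with convertible arguments. This provides the constrained premises. Transitivity of $\preceq$ provides the checking premises and absorbs Cumul. Uniqueness follows from injectivity of type formers. ∎

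## 3 Correctness without subject reduction

An *identity type* is an inductive family $\mathrm{Eq}$ in Prop, with parameters $(A:s,\ x:A)$ for some sort $s$, one index of type $A$, and one constructor $\mathrm{refl}$, with no argument and index $x$. We say that $\Sigma$ *has equality* if it declares an identity type or contains no restricted family. Throughout this section $\Sigma$ has equality, and $\Gamma$ is a fixed well-formed context. Our replacement for subject reduction is the following.

**Theorem 3 (Well-formed heads).** *Let $\Sigma$ have equality. If $\Gamma\vdash T:s$ and $T$ reduces to a term with head $h$, then $T$ is convertible to a well-formed type with head $h$.*

The proof has three steps. We show that a cofixpoint and the constructor it produces can be exchanged in well-formed types. We describe terms by finite observations, invariant under reduction. Finally, we show that every observation is backed by well-typed terms.

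### 3.1 Indiscernible terms

A telescope $\Theta$ is *formed* if it is entrywise convertible to some $\Theta'$ with $\vdash\Gamma,\Theta'$. We write $\theta\in\Theta$ if moreover $\Gamma\vdash\theta'\!:\Theta'$ for some $\theta'\equiv\theta$. By Cumul, the choice of $\Theta'$ is irrelevant. When $\Theta,\Delta$ is formed, $(\theta,\delta)\in(\Theta,\Delta)$ if and only if $\theta\in\Theta$ and $\delta\in\Delta[\theta]$. We identify a type with a telescope of length one.

Members $\theta,\theta'$ of $\Theta$ are *indiscernible*, written $\theta\approx_\Theta\theta'$, if $\Delta[\theta]$ and $\Delta[\theta']$ have the same members whenever $\Theta,\Delta$ is formed. This is an equivalence on the members of $\Theta$. All these notions are invariant under conversion, so we freely pick well-typed representatives.

**Lemma 4.** *Let $\Theta,\Delta$ be formed.*

1. *$(\theta,\delta)\approx_{\Theta,\Delta}(\theta',\delta')$ if and only if $\theta\approx_\Theta\theta'$ and $\delta\approx_{\Delta[\theta]}\delta'$.*
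2. *If $\theta\approx_\Theta\theta'$, then the relations $\approx_{\Delta[\theta]}$ and $\approx_{\Delta[\theta']}$ coincide.*
3. *If $\theta\approx_\Theta\theta'$ and $\Gamma,\Theta\vdash\delta:\Delta$, then $\delta[\theta]\approx_{\Delta[\theta]}\delta[\theta']$.*

*Proof.* We use two facts about any $\theta\approx_\Theta\theta'$.

- (i) If $\vdash\Gamma,\Theta'$ and $\Gamma,\Theta\vdash\varphi:\Theta'$, then $\varphi[\theta]\approx_{\Theta'}\varphi[\theta']$. Indeed, substituting $\varphi$ turns an extension of $\Theta'$ into one of $\Theta$.
- (ii) If $\delta\in\Delta[\theta]$, then $(\theta,\delta)\approx(\theta',\delta)$. Indeed, an extension of $\Theta,\Delta$ is an extension of $\Theta$.

For the "if" part of 1, we have $(\theta,\delta)\approx(\theta,\delta')$ by (i), and $(\theta,\delta')\approx(\theta',\delta')$ by (ii).

For the converse, (i) shows that prefixes of indiscernible tuples are indiscernible. By the "if" part and induction, it thus suffices to treat $\Delta=(x:A)$. Extend the telescope with $g:A\to A[\theta]$, and let $\mathrm{id}=\lambda x{:}A[\theta].x$. By (ii), $(\theta,\delta,\mathrm{id})\approx(\theta',\delta',\mathrm{id})$. Applying (i) to the term $g\,x$ gives $\delta\approx_{A[\theta]}\delta'$.

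For 2, if $\delta\approx_{\Delta[\theta]}\delta'$ then $(\theta',\delta)\approx(\theta,\delta)\approx(\theta',\delta')$, and we conclude by 1. For 3, apply (i) to the variables of $\Theta$ followed by $\delta$, then use 1. ∎

We say that $t$ *forces to* $c(a)$, written $t\Downarrow c(a)$, in the following cases:

- $c$ is inductive, and $t\equiv c(p;a)$ for some $p$;
- $c$ is co-inductive, and $\mathsf{match}(t;p;P;b)\equiv b_c[a]$ for all $p,P,b$.

The last equation holds in both cases. Taking variables as branches shows that $t$ and $c$ determine $a$ up to conversion. A fully applied cofixpoint $m\,a$ forces to the same co-inductive constructor applications as $m^\circ a$.

**Lemma 5 (Forcing).** *If $(p,i,t)\in(\Phi,\Omega)$ and $t\Downarrow c(a)$ for a constructor $c$ of $I$, then $t\approx_{I(p;i)}c(p;a)$.*

*Proof.* We start with a claim about any family $J$ with large elimination. Let $\Gamma\vdash p_0,i_0,e:\Phi_J,\Omega_J$, where $e$ forces to a constructor of $J$. Let $\Delta$ and $\Delta'$ be well-formed over $\Gamma,\Omega_J[p_0]$, and convertible after substituting $\hat d[p_0,x]$, for every constructor $d$ of $J$. We claim that $\Delta[i_0,e]$ and $\Delta'[i_0,e]$ have the same members.

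In the context $\Gamma,\Omega_J[p_0],w:\Delta$, define successively

$$v_l=\mathsf{match}_J\big(z;\,p_0;\ y\,z.\,\Pi w{:}\Delta.\,\Delta'_l[v_1,\dots,v_{l-1}];\ (x.\,\lambda w{:}\Delta[\hat d[p_0,x]].\,w_l)_d\big)\ w.$$

When $z$ is replaced by a term that forces to a constructor, $v_l$ becomes convertible to $w_l$. By induction on $l$, the branches are therefore well-typed, and $v:\Delta'$. If $\delta\in\Delta[i_0,e]$, then $\delta\equiv v[i_0,e,\delta]\in\Delta'[i_0,e]$. The claim follows by symmetry.

Now take $p,i,t$ well-typed, and put

$$\eta(z)=\mathsf{match}_I(z;\,p;\ y\,z.\,I(p;y);\ (x.\,d(p;x))_d).$$

Then $\Gamma\vdash\eta(t):I(p;i)$ and $\eta(t)\equiv c(p;a)$. Let $\Delta_0$ be a well-formed extension of $I(p;i)$. We must compare $\Delta_0[t]$ with $\Delta_0[\eta(t)]$.

If $I$ has large elimination, apply the claim to $e=t$ and the telescopes

$$\big(g:I(p;y)\to I(p;i),\ \Delta_0[g\,z]\big)\quad\text{and}\quad\big(g:I(p;y)\to I(p;i),\ \Delta_0[g\,\eta(z)]\big),$$

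and consider the members whose first component is the identity.

If $I$ is restricted, it lives in Prop and Eq applies to it. Matching on $t$, with predicate $\mathrm{Eq}(I(p;y),z;\eta(z))$ and refl in every branch, gives a term $e:\mathrm{Eq}(I(p;i),t;\eta(t))$. As $t\Downarrow c(a)$, this term is convertible to an instance of refl. Apply the claim to $J=\mathrm{Eq}$, $\Delta=\Delta_0[t]$ and $\Delta'=\Delta_0[y]$, where $y$ is the index of Eq. ∎

This is the only use of the hypothesis on $\Sigma$. The lemma does not yet give Theorem 3. It repairs a reduction step by inserting a transport, but a transported function may then be applied, and the resulting step needs another repair. Observations will provide a terminating induction.

### 3.2 A model of observations

*Tokens* are generated by

$$\tau::=X\mapsto\tau\ \mid\ c(\mathbf X;\mathbf W)\ \mid\ \ulcorner\tau\urcorner\ \mid\ h\ \mid\ h_j\tau.$$

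Here $h$ is $\Pi$ or a family, and $j$ is a number. From now on $X,E$ denote finite sets of tokens, and $\mathbf Q,\mathbf X,\mathbf W$ tuples of such sets, compared componentwise.

The token $c(\mathbf X;\mathbf W)$ observes a constructor, its arguments and its indices. The last three forms are *type tokens*. The token $\ulcorner\tau\urcorner$ says that $\tau$ may be observed on elements of a type, and the *labels* $h$ and $h_j\tau$ record its head and components. For sets of tokens $d,d_j$ we put

$$\mathrm{El}\,d=\{\tau\mid\ulcorner\tau\urcorner\in d\},\qquad h\langle d_1,\dots,d_n\rangle=\{h\}\cup\{h_j\tau\mid\tau\in d_j\}.$$

A valuation $\rho$ maps variables to sets of tokens. We define a set $[\![t]\!]\rho$ for every term, well-typed or not, with the help of two abbreviations.

- A tuple of sets $(d_j)$ *fits* $\Theta$ over $\rho$ if $d_j\subseteq\mathrm{El}[\![\Theta_j]\!](\rho,d_1,\dots,d_{j-1})$ for all $j$. We omit $\rho$ when $\Theta$ is closed.
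- $(\mathbf Q,\mathbf X,\mathbf W)$ is *$c$-coherent* if $(\mathbf Q,\mathbf X)$ fits $\Phi,\Xi_c$, if $(\mathbf Q,\mathbf W)$ fits $\Phi,\Psi$, and if $\mathbf W\subseteq[\![u_c]\!](\mathbf Q,\mathbf X)$.

The interpretation is the least one satisfying the following clauses.

$$\begin{aligned}
[\![x]\!]\rho&=\rho(x)\\
[\![s]\!]\rho&=\{\ulcorner\tau\urcorner\mid\tau\text{ a type token}\}\\
[\![\lambda x{:}A.t]\!]\rho&=\{X\mapsto\tau\mid X\subseteq\mathrm{El}[\![A]\!]\rho,\ \tau\in[\![t]\!](\rho,X)\}\\
[\![t\,v]\!]\rho&=\{\tau\mid(X\mapsto\tau)\in[\![t]\!]\rho,\ X\subseteq[\![v]\!]\rho\}\\
[\![\Pi x{:}A.B]\!]\rho&=\Pi\langle[\![A]\!]\rho,[\![\lambda x{:}A.B]\!]\rho\rangle\cup\{\ulcorner X\mapsto\tau\urcorner\mid X\subseteq\mathrm{El}[\![A]\!]\rho,\ \tau\in\mathrm{El}[\![B]\!](\rho,X)\}\\
[\![I(p;i)]\!]\rho&=I\langle[\![p]\!]\rho,[\![i]\!]\rho\rangle\cup\{\ulcorner c(\mathbf X;\mathbf W)\urcorner\mid c\text{ of }I,\ (\mathbf Q,\mathbf X,\mathbf W)\ c\text{-coherent},\ \mathbf Q\subseteq[\![p]\!]\rho,\ \mathbf W\subseteq[\![i]\!]\rho\}\\
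[\![c(p;a)]\!]\rho&=\{c(\mathbf X;\mathbf W)\mid(\mathbf Q,\mathbf X,\mathbf W)\ c\text{-coherent},\ \mathbf Q\subseteq[\![p]\!]\rho,\ \mathbf X\subseteq[\![a]\!]\rho\}\\
[\![\mathsf{match}(t;p;P;b)]\!]\rho&=\textstyle\bigcup\ [\![b_c]\!](\rho,\mathbf X)\cap\mathrm{El}[\![P]\!](\rho,\mathbf W,E)\\
[\![m]\!]\rho&=\textstyle\bigcup_{X\subseteq[\![m]\!]\rho}\ [\![\lambda\Theta.t]\!](\rho,X)\cap\mathrm{El}[\![\Pi\Theta.T]\!]\rho\cap S_m
\end{aligned}$$

For a match, the union ranges over its constructors $c$, tokens $c(\mathbf X;\mathbf W)\in[\![t]\!]\rho$, and sets $E\subseteq[\![t]\!]\rho$ of tokens with the same constructor $c$, such that $\mathbf X$ fits $\Xi_c[p]$ and $(\mathbf W,E)$ fits $\Omega[p]$ over $\rho$. For a cofixpoint, $S_m$ contains all tokens. For a fixpoint with $r$ arguments, it contains the tokens $X_1\mapsto\cdots\mapsto X_r\mapsto\tau$ with $X_r\ne\emptyset$.

These clauses define $\tau\in[\![t]\!]\rho$ by rules with finitely many positive premises, so each membership has a finite derivation. Induction on derivations shows that $[\![t]\!]$ is monotone, preserves directed unions, and satisfies $[\![t[v]]\!]\rho=[\![t]\!](\rho,[\![v]\!]\rho)$. In particular, finite subsets of a fitting tuple can be enlarged, from the last to the first, to finite subsets that fit.

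**Lemma 6 (Invariance).** *If $\Gamma\vdash t:T$, $t\to^*t'$ and $\rho$ fits $\Gamma$, then $[\![t]\!]\rho=[\![t']\!]\rho$.*

*Proof.* Write $A\doteq_\Delta B$ if $A$ and $B$ have the same interpretation at all valuations fitting $\Delta$. We define a relaxed judgement $\Vdash$ by changing the undirected rules as follows.

- Cumul is replaced by: if $\Delta\Vdash t:A$ and $A\doteq_\Delta B$, then $\Delta\Vdash t:B$.
- Context formation, guardedness and the elimination restriction are dropped.
- Cons and Match get the additional premises $\Phi,\Xi_c\Vdash u_c:\Psi$.

*Soundness.* If $\Delta\Vdash t:T$ and $\rho$ fits $\Delta$, then $[\![t]\!]\rho\subseteq\mathrm{El}[\![T]\!]\rho$. This is by induction on the derivation, directly from the clauses and monotonicity. For Match, note that $c(\mathbf X;\mathbf W)\in\mathrm{El}[\![I(p;i)]\!]\rho$ implies $\mathbf W\subseteq[\![i]\!]\rho$.

It follows that $\Vdash$ admits substitution. It also admits weakening, inversion, and replacement of context entries by $\doteq$-equal ones.

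*Injectivity.* Labels record components. Thus $I(p;i)\doteq I(p';i')$ gives $p\doteq p'$ and $i\doteq i'$. Likewise $\Pi x{:}A.B\doteq_\Delta\Pi x{:}A'.B'$ gives $A\doteq_\Delta A'$ and, by continuity, $B\doteq_{\Delta,x:A}B'$.

*Reduction.* We show that if $\Delta\Vdash t:T$ and $t\to t'$, then $\Delta\Vdash t':T$ and $t\doteq_\Delta t'$. We use inversion and induction on the position of the redex, and leave a fitting $\rho$ implicit.

For $(\lambda x{:}A.b)\,v$, injectivity gives $\Delta\Vdash v:A$, and substitution types the contractum. Since $[\![v]\!]\subseteq\mathrm{El}[\![A]\!]$, the redex denotes $\bigcup_{X\subseteq[\![v]\!]}[\![b]\!](\rho,X)=[\![b[v]]\!]$.

For a match on $e=c(p';a)$ at type $I(p;i)$, injectivity gives $p'\doteq p$ and $(i,e)\doteq\hat c[p,a]$. Hence $a:\Xi_c[p]$ and $b_c[a]:P[i,e]$. The interpretation of the match is included in $[\![b_c[a]]\!]$ by monotonicity. Conversely, let $\tau\in[\![b_c[a]]\!]$. By soundness, $\tau\in\mathrm{El}[\![P[i,e]]\!]$. First choose $(\mathbf Q_0,\mathbf W,E)\subseteq[\![p,i,e]\!]$ fitting $\Phi,\Omega$, with $\tau\in\mathrm{El}[\![P]\!](\rho,\mathbf W,E)$. Then choose $(\mathbf Q,\mathbf X)\subseteq[\![p,a]\!]$ fitting $\Phi,\Xi_c$, with

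$$\mathbf Q_0\subseteq\mathbf Q,\qquad\mathbf W\subseteq[\![u_c]\!](\mathbf Q,\mathbf X),\qquad\tau\in[\![b_c]\!](\rho,\mathbf X).$$

Now $c(\mathbf X;\mathbf W)\in[\![e]\!]$, and the clause for match yields $\tau$.

For an unfolding, substitution gives $m^\circ:\Pi\Theta.T$, so soundness gives $[\![m]\!]=[\![m^\circ]\!]\cap S_m$. For a cofixpoint this is $m\doteq m^\circ$, which suffices. For a fixpoint, the last argument is some $c(p;a)$, whose interpretation contains the token $\kappa=c(\emptyset;\emptyset)$ with all components empty. By soundness, $c$ belongs to the family at the end of $\Theta$. As $m^\circ$ is an abstraction over $\Theta$, adding $\kappa$ to $X_r$ in a token of $[\![m^\circ]\!]$ gives a token of $[\![m^\circ]\!]\cap S_m$. The two applications therefore have the same interpretation.

For a step in a subterm, observe that each clause evaluates that subterm only at valuations fitting its context. For $m$ this uses $[\![m]\!]\subseteq\mathrm{El}[\![\Pi\Theta.T]\!]$. By the induction hypothesis the clause is unchanged, and so is the interpretation. The typing rule applies again, since its types and contexts change only up to $\doteq$.

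*Embedding.* Finally, $\Delta\vdash t:T$ implies $\Delta\Vdash t:T$, and implies that $T$ and the entries of $\Delta$ have sorts for $\Vdash$. We argue by induction on the declarations available to the derivation, which supplies the premises on $u_c$, and then on the derivation. The interpretation is always that of the whole of $\Sigma$. The structural cases follow from inversion and substitution. In Cumul, both types are $\Vdash$-typed and have reducts that differ at most by a sort. All sorts have the same interpretation, so the two types are $\doteq$-equal by the previous step.

The lemma follows from the embedding and the reduction step. ∎

### 3.3 From observations to typing

By recursion on $\tau$, we define a relation $R^\tau_T$ on terms, for every term $T$. For a tuple $\rho$ of sets of tokens, write $\theta\sim^\rho_\Theta\theta'$ when $\theta\approx_\Theta\theta'$ and, for all $j$ and $\tau\in\rho_j$,

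$$(\theta_j,\theta'_j)\in R^\tau_{\Theta_j[\theta]}\qquad\text{and}\qquad R^\tau_{\Theta_j[\theta]}=R^\tau_{\Theta_j[\theta']}.$$

For a single type the last equation is vacuous. Two terms $t,t'$ are related at $T$ under the following conditions, according to the token.

- **Labels $h$ and $h_j\tau$.** Both $t$ and $t'$ are convertible to well-formed types with head $h$.
- **$\ulcorner\tau\urcorner$.** $R^\tau_t=R^\tau_{t'}$.
- **$X\mapsto\tau$.** $T\equiv\Pi x{:}A.B$, and whenever $v\sim^X_Av'$, any two of $t\,v$, $t\,v'$, $t'\,v$, $t'\,v'$ are related by $R^\tau_{B[v]}$.
- **$c(\mathbf X;\mathbf W)$.** $T\equiv I(p;i)$ for the family $I$ of $c$, $t\Downarrow c(a)$, $t'\Downarrow c(a')$, and
$$a\sim^{\mathbf X}_{\Xi_c[p]}a',\qquad u_c[p,a]\sim^{\mathbf W}_{\Psi[p]}i,\qquad u_c[p,a']\sim^{\mathbf W}_{\Psi[p]}i.$$

The last clause depends on $t$ and $t'$ only through what they force to.

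**Lemma 7.** *Each $R^\tau_T$ and each $\sim^\rho_\Theta$ is a partial equivalence relation, invariant under conversion. If $T\preceq T'$ then $R^\tau_T=R^\tau_{T'}$.*

*Proof.* By induction on tokens. Injectivity makes the decomposition of $T$ irrelevant, and forced arguments are unique up to conversion. Symmetry and transitivity pass to tuples because the relations at $\Theta_j[\theta]$ and $\Theta_j[\theta']$ are required to coincide. Cumulativity between products relates convertible domains and cumulative codomains. Between instances of a family, it is conversion. ∎

**Lemma 8 (Fundamental lemma).** *Interpret the variables of $\Gamma$ by $\emptyset$. If $\Gamma,\Delta\vdash t:T$ and $\sigma\sim^\rho_\Delta\sigma'$, then $t[\sigma]\sim^{[\![t]\!]\rho}_{T[\sigma]}t[\sigma']$.*

*Proof.* Indiscernibility is Lemma 4(3). We prove $t[\sigma]\,R^\tau_{T[\sigma]}\,t[\sigma']$ by induction on the height of the derivation of $\tau\in[\![t]\!]\rho$, for all the other data at once. By inversion and Lemma 7, we may assume that $T$ is given by the structural rule for $t$.

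The induction hypothesis has three consequences. They hold for any related substitutions, provided the memberships and fitting conditions involved have smaller height.

- **(F1)** If $\Gamma,\Delta\vdash A:s$ and $\tau\in\mathrm{El}[\![A]\!]\rho$, then $R^\tau_{A[\sigma]}=R^\tau_{A[\sigma']}$. This is the hypothesis for $\ulcorner\tau\urcorner$.
- **(F2)** Suppose $\vdash\Gamma,\Delta,\Theta$, that $\mathbf X$ fits $\Theta$ over $\rho$, and that $\theta_j\sim^{X_j}_{\Theta_j[\sigma,\theta]}\theta'_j$ for all $j$. Then $(\sigma,\theta)\sim^{\rho,\mathbf X}(\sigma',\theta')$. This follows one entry at a time from (F1) and Lemma 4(1).
- **(F3)** Suppose $(\mathbf Q,\mathbf X,\mathbf W)$ is $c$-coherent, $p\sim^{\mathbf Q}_\Phi p'$, and $a_j\sim^{X_j}_{(\Xi_c)_j[p,a]}a'_j$ for all $j$. Then
$$(p,a)\sim^{\mathbf Q,\mathbf X}(p',a')\qquad\text{and}\qquad(p,u_c[p,a])\sim^{\mathbf Q,\mathbf W}(p',u_c[p',a']).$$
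This follows from (F2), the hypothesis for $u_c$, and (F2) again.

*Variables, sorts and applications.* The first case is the assumption on $\sigma,\sigma'$. The second is trivial, as sorts are closed. The third follows from the hypotheses for the function and its argument.

*Labels of a product or family.* Substitute well-typed representatives of $\sigma$ and $\sigma'$. This gives well-formed types with the required head.

*Abstraction, token $X\mapsto\tau$.* Let $b$ be the body, and $v\sim^X_{A[\sigma]}v'$. By (F2), $(\sigma,v)$ is related to each of $(\sigma,v)$, $(\sigma,v')$, $(\sigma',v)$, $(\sigma',v')$. By the hypothesis for $b$, the four corresponding instances of $b$ are related at $B[\sigma,v]$. They are convertible to the four applications.

*Product, token $\ulcorner X\mapsto\tau\urcorner$.* The relations $\sim^X$ at $A[\sigma]$ and $A[\sigma']$ coincide, by Lemma 4(2) and (F1). If $v$ is in their domain, (F2) gives $(\sigma,v)\sim^{\rho,X}(\sigma',v)$, and (F1) gives $R^\tau_{B[\sigma,v]}=R^\tau_{B[\sigma',v]}$. So the two products have the same relation $R^{X\mapsto\tau}$.

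In the next two cases, $p,i,a$ stand for the instances under $\sigma$, and $p',i',a'$ for those under $\sigma'$. The tuple $\mathbf Q$ is the one provided by the clause.

*Constructor, token $c(\mathbf X;\mathbf W)$.* The hypothesis and (F2) give $p\sim^{\mathbf Q}p'$, hence $p\sim^{\mathbf Q}p$. The hypothesis also relates each $a_j$ to $a'_j$. Applying (F3) with $p$ on both sides gives the three conditions at $I(p;u_c[p,a])$.

*Family, token $\ulcorner c(\mathbf X;\mathbf W)\urcorner$.* The hypothesis and (F2) give $(p,i)\sim^{\mathbf Q,\mathbf W}(p',i')$. Suppose that tuples $\theta,\theta'$ of forced arguments satisfy the three conditions at $I(p;i)$. By (F3),

$$(p',\theta)\sim(p,\theta)\sim(p',\theta'),\qquad(p',u_c[p',\theta])\sim(p,u_c[p,\theta])\sim(p,i)\sim(p',i'),$$

and the second chain also holds for $\theta'$. So the three conditions hold at $I(p';i')$. The converse is symmetric.

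*Match.* Let $e$ be the scrutinee, and let $\tau$ come from $c(\mathbf X;\mathbf W)$ and $E$. The hypothesis for $e$ gives $e[\sigma]\Downarrow c(a)$ and $e[\sigma']\Downarrow c(a')$, with $a\sim^{\mathbf X}a'$ and $i[\sigma]\sim^{\mathbf W}u_c[p[\sigma],a]$. By (F2), $(\sigma,a)\sim^{\rho,\mathbf X}(\sigma',a')$. The hypothesis for $b_c$ then relates $b_c[\sigma,a]$ and $b_c[\sigma',a']$ by $R^\tau$, at type $P[\sigma,\hat c[p[\sigma],a]]$. These terms are convertible to the two instances of the match, so it remains to change the type.

By Lemma 5, $e[\sigma]\approx c(p[\sigma];a)$ at $I(p;i)[\sigma]$. For $\kappa\in E$, the hypothesis shows that $R^\kappa$ relates $e[\sigma]$ to itself. It therefore relates $e[\sigma]$ to $c(p[\sigma];a)$, since both force to $c(a)$. As $(\mathbf W,E)$ fits $\Omega[p]$, (F2) gives

$$(\sigma,\ i[\sigma],\ e[\sigma])\sim^{\rho,\mathbf W,E}(\sigma,\ \hat c[p[\sigma],a]).$$

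Since $\tau\in\mathrm{El}[\![P]\!](\rho,\mathbf W,E)$, (F1) shows that $R^\tau$ is the same at both instances of $P$.

*(Co)fixpoint.* Let $\tau$ come from $X\subseteq[\![m]\!]\rho$. The derivations for $X$ also show that $X$ fits $\Pi\Theta.T$. The hypothesis for $m$ and (F2) give $(\sigma,m[\sigma])\sim^{\rho,X}(\sigma',m[\sigma'])$. The hypothesis for $\lambda\Theta.t$ then gives $m^\circ[\sigma]\,R^\tau\,m^\circ[\sigma']$.

As $\tau\in\mathrm{El}[\![\Pi\Theta.T]\!]\rho$, it has the form $X_1\mapsto\cdots\mapsto X_r\mapsto\tau'$, where $r$ is the length of $\Theta$. Expanding the definition of $R^\tau$, we get conditions $R^{\tau'}$ between full applications of $m^\circ[\sigma]$ and $m^\circ[\sigma']$. We must replace $m^\circ$ by $m$ in these conditions.

For a fixpoint, $X_r$ contains the token of an inductive constructor. Every last argument is thus convertible to a constructor application, and the replacement is a conversion. For a cofixpoint, $\tau'$ is the token of a co-inductive constructor, and the replacement does not change what the applications force to. ∎

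*Proof of Theorem 3.* Sorts are well-formed, so let $h$ be $\Pi$ or a family. The valuation $\rho_0$ that is everywhere empty fits $\Gamma$. By Lemma 6, $h\in[\![T]\!]\rho_0$. Lemma 8 with $\Delta$ empty gives $T\,R^h_s\,T$, which is the conclusion. ∎

### 3.4 Correctness and its consequences

**Theorem 9 (Correctness).** *Let $\Sigma$ have equality and $\vdash\Gamma$.*

1. *If $\Gamma\vdash t\triangleright T$, then $\Gamma\vdash t:T'$ for some $T'\equiv T$.*
2. *If $\Gamma\vdash t\triangleright_hT$, then $\Gamma\vdash t:T'$ for some $T'\equiv T$ with head $h$.*
3. *If $\Gamma\vdash t\triangleleft T$, then $\Gamma\vdash t:T'$ for every well-formed $T'\equiv T$.*

*In particular, for well-formed $T$, we have $\Gamma\vdash t\triangleleft T$ if and only if $\Gamma\vdash t:T$.*

*Proof.* By mutual induction on bidirectional derivations. Checking is an instance of Cumul. Constrained inference follows from validity, Theorem 3 and Cumul.

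Contexts are only extended with subterms of the subject, or with declared telescopes instantiated by such subterms. These are well-formed by the hypotheses on earlier premises. The same is true of the types against which premises are checked, except in App. So only App and Match need attention.

In App, we obtain $t:\Pi x{:}A'.B'$ with $A'\equiv A$ and $B'\equiv B$. By validity and inversion $A'$ is well-formed. Hence $v:A'$, and $t\,v:B'[v]\equiv B[v]$.

In Match, we obtain $t:I(p'';i'')$ with $p''\equiv p$ and $i''\equiv i$. Validity and inversion give $p'',i'':\Phi,\Psi$. Since $p:\Phi$, Cumul gives $p,i'':\Phi,\Psi$ and $t:I(p;i'')$. The undirected rule yields the type $P[i'',t]\equiv P[i,t]$.

The final equivalence follows with Proposition 2. ∎

**Corollary 10.** *If $\Sigma$ has equality, every typable term has a principal type. If moreover guardedness is decidable and every well-typed term has a normal form, then typing is decidable.*

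*Proof.* By Proposition 2, a typable term infers a type, which lies below all its types. By Theorem 9, some convertible type is one of them.

For decidability, run the bidirectional rules by recursion on the entries of the context, then on the type, then on the term. By Theorem 9, every term to be reduced or compared is convertible to a well-typed one. By confluence it has a normal form, which exhaustive search finds. Normal forms decide $\equiv$, $\preceq$ and constrained inference. Choosing them loses no derivation, by uniqueness of inferred types. ∎

## 4 Without equality

Constrained inference extracts the indices of a scrutinee from a reduct of its type. The undirected system needs well-typed terms convertible to those indices. We now make their existence encode the halting problem.

**Theorem 11 (Undecidability).** *Assume that the guard condition accepts structural recursion on ℕ and cofixpoints without recursive calls. From a Turing machine $M$ one can compute a well-formed environment $\Sigma_M$, a well-formed context $\Gamma_M$ and a term $t_0$ such that:*

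1. *$\Gamma_M\vdash t_0\triangleright\mathbb N$;*
2. *if $M$ halts then $\Gamma_M\vdash t_0:\mathbb N$, and otherwise $t_0$ has no type in $\Gamma_M$.*

*Hence undirected typing, with the environment as part of the input, is undecidable.*

### 4.1 The construction

The environment $\Sigma_M$ has five declarations, all satisfying the usual positivity and universe conditions.

- The inductive type $\mathbb N:\square_0$, with $0$ and $S$.
- A co-inductive type $C:\mathrm{Prop}$ with two constant constructors $\mathsf{tt}$ and $\mathsf{ff}$. It is restricted.
- An empty inductive family $D(z):\square_0$, with parameter $z:C$.
- An empty inductive family $G(y):\square_0$, with *index* $y:D(\mathsf{tt})$.
- An inductive family $\mathrm{Path}(n,z;Y):\mathrm{Prop}$, with parameters $n:\mathbb N$, $z:C$ and index $Y:\square_1$. Its only constructor is $\mathsf{path}(n,z):\mathrm{Path}(n,z;\ D(z)\to K\,n)$, so it has large elimination.

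To define $K:\mathbb N\to\square_1$, take a primitive recursive term $H$ which sends the numeral $j$ to $1$ if $M$ halts within $j$ steps, and to $0$ otherwise. Then $K$ is the following fixpoint applied to $0$:

$$\mathsf{fix}\,f(j:\mathbb N,n:\mathbb N):\square_1:=\mathsf{match}\ n\ \{0\Rightarrow\square_0\mid S\,n'\Rightarrow\mathsf{match}\ H\,j\ \{0\Rightarrow f\,(S\,j)\,n'\mid S\,\_\Rightarrow D(\mathsf{tt})\}\}.$$

Thus $K\,0\equiv\square_0$, and if $M$ halts then $K\,n\equiv D(\mathsf{tt})$ for all large numerals $n$.

Let $k=(\mathsf{cofix}\,f():C:=\mathsf{tt})$. This is a normal form, and $\eta(k)\equiv\mathsf{tt}$, with $\eta$ as in Lemma 5. Define

$$\begin{aligned}
\pi_n&=\mathsf{match}_C\big(k;\,;\ z.\,\mathrm{Path}(n,\eta(z);D(z)\to K\,n);\ \mathsf{path}(n,\mathsf{tt}),\ \mathsf{path}(n,\mathsf{ff})\big)\\
\mathrm{cast}_n(w)&=\mathsf{match}_{\mathrm{Path}}\big(\pi_n;\ n,\mathsf{tt};\ Y\,e.\,Y;\ w\big).
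\end{aligned}$$

Then $\pi_n:\mathrm{Path}(n,\mathsf{tt};D(k)\to K\,n)$. If $w:D(\mathsf{tt})\to K\,n$, then $\mathrm{cast}_n(w):D(k)\to K\,n$, and $\mathrm{cast}_n(w)\to^*w$. Finally, put

$$\Gamma_M=\big(q:D(k),\ \ g:\mathrm{cast}_0(\lambda x{:}D(\mathsf{tt}).G(x))\ q\big),\qquad t_0=\mathsf{match}_G(g;\,;\ y\,z.\,\mathbb N;\,).$$

The context is well-formed. The type of $g$ reduces to the ill-formed $G(q)$, so $t_0$ infers $\mathbb N$. By inversion and Cumul, $t_0$ has an undirected type, and then has type $\mathbb N$, exactly when

$$\Gamma_M\vdash v:D(\mathsf{tt})\quad\text{for some }v\equiv q.\tag{$*$}$$

If $M$ halts, $v=\mathrm{cast}_n(\lambda x{:}D(\mathsf{tt}).x)\,q$ satisfies $(*)$ for large $n$. From now on we assume that $M$ does not halt, and refute $(*)$.

### 4.2 No other witness exists

We build a type system that contains $\vdash$, is preserved by the evaluation of a candidate $v$, and still separates $D(k)$ from $D(\mathsf{tt})$. We treat $q$ and $g$ as constants, and call a term *closed* if it has no other free variable.

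**Free unfolding.** Let $\to_\infty$ be obtained by letting fully applied cofixpoints unfold in any position, in place of the fourth reduction rule. It is orthogonal and contains $\to$. Let $\equiv_\infty$, $\preceq_\infty$ and $\vdash_\infty$ be the resulting notions, with the trivial guard condition.

Propositions 1 and 2 hold for them with the same proofs. In particular, two types of a term have a common lower bound. Subject reduction holds too, by the usual argument from injectivity and substitution, because an unfolding now replaces a term by a convertible term of the same type.

Call $t$ a *proof* if $t:A$ and $A:\mathrm{Prop}$ in $\vdash_\infty$, for some $A$. Reducts and well-typed instances of proofs are proofs, and so is every well-typed match on $C$. A well-typed application of a proof is a proof, since $A$ then reduces to a product in Prop, whose codomain is in Prop. Similarly, terms of type $\mathbb N$ or $D(z)$ are not proofs.

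**Weak-head reduction.** A weak-head step contracts the redex at the root, if there is one. Otherwise it takes place in the scrutinee of a match, in the last argument of a fully applied fixpoint, or in the function of any other application. We use standardisation, for $\to$ and $\to_\infty$, in its usual form. If a term reduces to a variable, a product or an instance of a family, then its weak-head reduction reaches a term of the same form (by the method of [15]).

Call a closed term *inert* if it is not $\equiv_\infty$ to a product or to an instance of a family. Inertness of closed terms is invariant under $\preceq_\infty$.

For every closed $n$, the term $K\,n$ is inert. Indeed, its weak-head reduction only evaluates $H$ on numerals, and so never selects the branch $D(\mathsf{tt})$. It diverges, gets stuck, or reaches $\square_0$.

**An intermediate conversion.** Two closed, $\equiv_\infty$-equal terms form a *special pair* if either both are applications of the constructor $\mathsf{path}$, or both are products whose codomains are $\equiv_\infty$ to an inert term. Write $t\asymp t'$ if $t'$ is obtained from $t$ by replacing any number of disjoint subterms along special pairs. Let $\preceq_+$ be the preorder generated by $\preceq$ and $\asymp$. It is stable under substitution and included in $\preceq_\infty$.

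**Lemma 12.**

1. *If $\Pi x{:}A'.B'\preceq_+\Pi x{:}A.B$, and $B[v]$ is closed and not inert for some $v$, then $A\preceq_+A'$ and $B'\preceq_+B$.*
2. *$D(k)\not\preceq_+D(\mathsf{tt})$.*

*Proof.* The symmetric relation $\asymp$ is a simulation: if $t\asymp t'$ and $t\to t_1$, then $t'\to^*t_1'$ with $t_1\asymp t'_1$. Indeed, a step inside a member of a special pair leaves the pair special. Any other step can be mirrored, because special pairs are closed and their members have the same outermost constructor.

For 1, it follows that the members of the chain reduce to products, successive ones being related by $\preceq$ or $\asymp$. No two successive products form a special pair: otherwise an inert term would be $\preceq_\infty B[v]$, and $B[v]$ would be inert. So each link relates domains by $\equiv$ or $\asymp$, and codomains by $\preceq$ or $\asymp$.

For 2, the term $D(k)$ is normal and $\asymp$-related only to itself. Every member of a chain starting from it therefore reduces to it, which $D(\mathsf{tt})$ does not. ∎

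Define $\vdash_+$, in extensions of $\Gamma_M$, by the undirected rules with the trivial guard condition and with $\preceq_+$ in Cumul. Context formation and the premise $B:s$ of Cumul are taken in $\vdash_\infty$. We add one rule: if $\Delta\vdash_\infty t:A$ and $t$ is a proof, then $\Delta\vdash_+t:A$.

Then ${\vdash}\subseteq{\vdash_+}\subseteq{\vdash_\infty}$. The system $\vdash_+$ admits weakening, substitution for variables outside $\Gamma_M$, and inversion for terms that are not proofs.

**Lemma 13.** *If $\Gamma_M\vdash_+t:T$, if $T$ is not inert, and if $t\to t'$ is a weak-head step, then $\Gamma_M\vdash_+t':T$.*

*Proof.* By induction on $t$. If $t$ is a proof, use subject reduction for $\vdash_\infty$. This covers all matches on $C$, hence all cofixpoint unfoldings at the root. Otherwise, by inversion, we may assume that $T$ is given by the structural rule for $t$.

*Step in a subterm.* The subterm is a function, a scrutinee or the last argument of a fixpoint. Its type is $\equiv_\infty$ to a product or an instance of a family, so the induction hypothesis applies. The type of the whole term changes at most by $\equiv$.

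*β-step $(\lambda x{:}A'.b)\,v$.* The abstraction is not a proof, since $t$ is not. Inversion gives $b:B'$ under $x:A'$, with $\Pi x{:}A'.B'\preceq_+\Pi x{:}A.B$, $v:A$ and $T=B[v]$. Lemma 12(1) and substitution give $b[v]:T$.

*Fixpoint unfolding.* No prefix of the application $m\,a$ is a proof, so its derivation starts from rule Fix for $m$. By substitution $m^\circ$ has the same type, and can replace $m$ in that derivation.

*Match on a constructor of ℕ.* The scrutinee is not a proof, so inversion and substitution apply.

*Match on $\mathsf{path}(n',z')$, at type $\mathrm{Path}(n,z;Y)$.* Here $T=P[Y,\mathsf{path}(n',z')]$. Inversion in $\vdash_\infty$ gives $n'\equiv_\infty n$, $z'\equiv_\infty z$ and $Y\equiv_\infty D(z)\to K\,n$. So the weak-head $\to_\infty$-reduction of $Y$ reaches a product $Y'$.

Along this reduction, which is typed in $\vdash_\infty$, a fully applied cofixpoint has type $C$. It cannot be the whole type, a function, or the last argument of a fixpoint. It is therefore only unfolded as a scrutinee, and $Y\to^*Y'$. Since $K\,n$ is inert, $D(z)\to K\,n$ and $Y'$ form a special pair. The type of the branch thus satisfies

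$$P[D(z)\to K\,n,\ \mathsf{path}(n,z)]\ \asymp\ P[Y',\ \mathsf{path}(n',z')]\ \equiv\ T,$$

and Cumul concludes. ∎

*Proof of Theorem 11.* Only the refutation of $(*)$ remains. Suppose $v$ satisfies it. By confluence and standardisation, $v$ weak-head reduces to $q$. As $D(\mathsf{tt})$ is not inert, Lemma 13 gives $\Gamma_M\vdash_+q:D(\mathsf{tt})$. Since $q$ is not a proof, inversion gives $D(k)\preceq_+D(\mathsf{tt})$, against Lemma 12(2). ∎

By Theorem 9, appending Eq to $\Sigma_M$ makes $t_0$ typable for every $M$. So a declaration that a judgement never mentions can change whether it is derivable.

## 5 Related work

### 5.1 Co-inductive types and subject reduction

Giménez [7] noticed the loss of subject reduction, and recovered it in a system with free unfolding, the counterpart of our $\vdash_\infty$. McBride [10] analysed why that remedy conflicts with decidability, and Berger and Setzer [2] proved a general impossibility result for equality on streams. Those results concern a *strengthened* conversion, whereas Theorem 11 keeps Coq's unfolding rules. Copatterns [1] avoid the problem by giving up dependent matching on co-inductive values.

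### 5.2 Correctness and completeness

Our bidirectional system and Proposition 2 are adapted from Lennon-Bertrand [9], whose argument goes back to Pollack [12]. The correctness proofs of [9, 14] are mechanised and cover features that we omit, but they rely on subject reduction. Dowek [5] proved typability undecidable for unannotated λ-terms. In Theorem 11 the terms carry the domains, parameters and predicates that the bidirectional rules ask for.

Replacing an equation by transports is the principle behind the elimination of equality reflection [11, 16]. Those translations use axioms and change the term. The transports of Lemma 5 use no axiom and are convertible to the identity, so the term being checked is left as it is.

### 5.3 Finite observations

Indexing a logical relation by finite elements of a model comes from Coquand and Huber [4]. Carneiro et al. [3] develop this method to prove injectivity of type formers, and hence subject reduction, for typed conversion without normalisation. Section 3 owes its overall plan to them, including the view of a type as selecting the observations allowed on its elements. Our tokens are those of a graph model [6].

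Our problem is different, since injectivity is given and subject reduction is false. The ingredients specific to it are indiscernibility, the forcing lemma, and a relation that sees co-inductive values only through forcing.

## 6 Conclusion

For CIC with dependent matching on co-inductive types, the usual bidirectional system is equivalent to the undirected one whenever an identity type has been declared. Over arbitrary environments, and under a mild assumption on the guard condition, no terminating checker is both correct and complete. What constrained inference needs is that the heads it uncovers have well-formed representatives, and this can hold where subject reduction does not.

The proof of correctness uses no normalisation argument, which makes it a candidate for formalisation in MetaCoq. That would require extending it to cumulative inductive types, where the last part of Lemma 7 would need a replacement. We leave this extension open, together with the treatment of η.
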